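\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionH}{Assumption H}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\allowdisplaybreaks

\title{Optimal tapers for functionals of powers of a periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which data taper minimizes the asymptotic variance of a weighted integral of the $k$th power of the periodogram, for a stationary sequence with continuous cumulant spectra. For $k\ge2$ the rectangular window is never optimal. The factor by which tapering can lower the variance is less than $\sqrt3$ and tends to $\sqrt3$ as $k\to\infty$. For Gaussian data the optimal taper is unique and its square is a mixture of hyperbolic cosines, so it increases towards both ends of the sample. We also find its limiting profile as $k\to\infty$.
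\end{abstract}

\section{Introduction}

Let $Y(t)$, $t\in\mathbb Z$, be a real, centered, strictly stationary process. We regard $\Lambda=(-\pi,\pi]$ as a circle and work under the following condition.

\begin{assumption}\label{a1}
All moments of $Y(t)$ are finite, and for every $m\ge2$ there is a continuous function $f_m$ on $\Lambda^{m-1}$ such that
\[
\cum\bigl(Y(t_1),\dots,Y(t_{m-1}),Y(0)\bigr)=\int_{\Lambda^{m-1}}f_m(\lambda)\,e^{i\sum_j\lambda_jt_j}\,d\lambda .
\]
\end{assumption}

We write $f=f_2$. The sample $Y(-T),\dots,Y(T)$ is weighted by a taper $h$, and tapers that agree almost everywhere are identified.

\begin{assumptionH}
The function $h$ is nonnegative, has bounded variation, vanishes outside $[-1,1]$, and is normalized by $\int h^2(t)\,dt=2$.
\end{assumptionH}

The rectangular window $h_1=\mathbf 1_{[-1,1]}$ corresponds to untapered data. Put
\[
d_T(\lambda)=\sum_{|t|\le T}h(t/T)Y(t)e^{-i\lambda t},\qquad
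H_{m,T}(\lambda)=\sum_{|t|\le T}h^m(t/T)e^{-i\lambda t}.
\]
The periodogram and the statistics to be studied are
\[
I_T(\lambda)=\frac{|d_T(\lambda)|^2}{2\pi H_{2,T}(0)},\qquad
J_{k,T}(\varphi)=\int_\Lambda\varphi(\lambda)I_T^k(\lambda)\,d\lambda,\qquad k=1,2,\dots
\]

For $k=1$ the effect of the taper is classical \cite{Brillinger,Dahlhaus}. It multiplies the asymptotic variance by $\frac12\int h^4\ge1$, so tapering is a way of reducing bias at a cost in variance.

Higher powers of the periodogram are used in estimation and in goodness-of-fit testing \cite{Chiu,DeoChen,McElroyHolan}. Consistency of nonlinear functionals of the tapered periodogram was proved in \cite{JanasSachs}. Sakhno \cite{Sakhno} studied $J_{k,T}(\varphi)$ for all $k$ with a general taper. In the covariance formula stated there, the taper enters through the same factor as for $k=1$, which would make $h_1$ optimal for every $k$. That formula is incomplete for $k\ge2$: Chen, Fang and Zhang \cite{CFZ} observed that it disagrees with the known variance for untapered random signs. The missing terms depend on the taper in a different way. This raises the question of which taper is best.

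Here we show that, for $k\ge2$, some taper always has a smaller asymptotic variance than $h_1$, although no bell-shaped taper does. The factor gained is less than $\sqrt3$, and this constant is sharp as $k\to\infty$. For Gaussian data, and more generally when $f_4=0$, we prove that the optimal taper is unique and U-shaped for every $k\ge2$, and we find its limiting profile.

\section{Results and discussion}

Since $I_T$ is even, only the even part of the weight matters.

\begin{assumption}\label{a2}
The function $\varphi$ is real, even and continuous, and $\varphi f$ is not identically zero.
\end{assumption}

For a taper $h$, consider the probability density $g=h^2/2$ and its Fourier transform $\hat g(u)=\int g(t)e^{-iut}dt$. Writing $g^{*j}$ for the $j$-fold convolution, define
\[
e_j(h)=\frac1\pi\int_\R|\hat g(u)|^{2j}\,du=2\|g^{*j}\|_2^2 .
\]
Thus $e_1(h)=\frac12\int h^4$ is the classical factor. The process and the weight enter through
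\[
A=2\int_\Lambda\varphi^2f^{2k}\,d\lambda,\qquad
B=\int_{\Lambda^2}\varphi(\alpha)\varphi(\beta)f^{k-1}(\alpha)f^{k-1}(\beta)f_4(\alpha,-\alpha,\beta)\,d\alpha\,d\beta ,
\]
and we set $\kappa=1+B/A$. For a Gaussian process, $\kappa=1$. Our starting point is the following variance formula.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}, \ref{a2} and H hold, and let $k\ge1$. Then $\kappa\ge0$ and
\[
\lim_{T\to\infty}T\var J_{k,T}(\varphi)=\pi(k!)^2A\,V_k(h),\qquad
V_k(h)=\kappa k^2e_1(h)+\sum_{j=2}^k\binom kj^2e_j(h).
\]
\end{theorem}

The main results concern the minimization of $V_k$. All infima are taken over the tapers satisfying Assumption H.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $k\ge2$.
\begin{enumerate}
\item[\rm(1)] If $\kappa>0$, then $V_k$ has a unique minimizer $h_k$. It is even, $h_k^2$ is Lipschitz on $[-1,1]$, and
\begin{equation}\label{edge}
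V_k(h_k)=\kappa k^2h_k^4(1).
\end{equation}
If $\kappa=0$, the infimum is not attained.
\item[\rm(2)] In both cases, $\inf V_k<V_k(h_1)\le V_k(h)$ for every even taper $h$ that is nonincreasing on $[0,1]$.
\end{enumerate}
\end{theorem}

For Gaussian data the shape of the optimal taper can be described for every $k$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $\kappa=1$ and $k\ge2$, or that $\kappa>0$ and $k=2$. Then there are a finite $a>0$ and a positive, continuous, integrable function $\nu_k$ on $(0,a)$ such that
\[
h_k^2(t)=\int_0^a\cosh(xt)\,\nu_k(x)\,dx,\qquad|t|\le1 .
\]
In particular, $h_k^2$ is the restriction of an entire function of exponential type, and it is strictly positive on $(0,1]$ together with all its derivatives.
\end{theorem}

We next bound the possible gain.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}, \ref{a2} and H hold. Then $V_k(h)>V_k(h_1)/\sqrt3$ for every $k\ge2$.
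\end{theorem}

The last theorem shows that this constant cannot be improved. With $\psi=\Gamma'/\Gamma$, put
\[
D(t)=2\psi\Bigl(\frac12\Bigr)-\psi\Bigl(\frac{1+t}2\Bigr)-\psi\Bigl(\frac{1-t}2\Bigr)
=\sum_{l=1,3,5,\dots}\frac{4t^2}{l(l^2-t^2)},\qquad|t|<1 .
\]

\begin{theorem}\label{t5}
Fix $Y$ and $\varphi$ satisfying Assumptions \ref{a1} and \ref{a2}, and let $k\to\infty$.
\begin{enumerate}
\item[\rm(1)] We have
\[
\frac{\inf V_k}{V_k(h_1)}=\frac1{\sqrt3}\Bigl(1+\frac{\log k}{3k}+\frac{C_0}k+o\Bigl(\frac1k\Bigr)\Bigr),
\]
where $C_0=\frac7{30}+\frac23\log\pi+\frac4{\pi^2}\sum_{n\ge1}n^{-2}\log n=1.376\dots$
\item[\rm(2)] If $f_4=0$, in particular if $Y$ is Gaussian, then
\[
k\,h_k^2(t)-\log(4k)\to D(t)
\]
uniformly on compact subsets of $(-1,1)$, while $h_k^4(1)\sim\sqrt2\,\pi^{-1}4^kk^{-3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{t1} is a standard cumulant calculation, included because the formula of \cite[Theorem 1(2)]{Sakhno} retains only the term with $e_1$. For untapered data the remaining terms appear in \cite{DeoChen} (Gaussian series, $k=2$) and in \cite{CFZ} (random signs, constant weight, all powers).
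\end{remark}

\begin{remark}
Moving weight to the ends of the sample narrows the central peak of $\hat g$, so nearby periodogram ordinates decorrelate faster. For the higher $e_j$ this outweighs the growth of the side lobes, and even a crude taper shows the effect. Discard the middle third of the sample, that is, take $h^2=3/2$ on $1/3\le|t|\le1$ and $h=0$ elsewhere. If $\mathsf B_n$ is the $n$-fold convolution of $\mathbf 1_{[-1/2,1/2]}$, then
\[
e_j(h_1)=\mathsf B_{2j}(0),\qquad e_j(h)=\frac3{4^j}\sum_{l}\binom{2j}{j+l}\mathsf B_{2j}(2l).
\]
For Gaussian data this gives $V_7(h)\approx1749$, against $V_7(h_1)\approx1813$. For $k=2$ and Gaussian data, on the other hand, no taper gains more than $2\%$, because $e_2>0.574$ \cite{White}.
\end{remark}

\begin{remark}
The closest earlier work concerns the minimization of a single $e_j$. For $j=2$ this is Green's autoconvolution problem \cite{Green,White}, which is our degenerate case $k=2$, $\kappa=0$. Without the sign constraint it is the point evaluation problem in Paley--Wiener spaces \cite{BCOS,BOS}. See \cite{Vergara} for weighted versions over positive measures.

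Ortega-Cerd\`a, Radchenko and Seip \cite{ORS} solved the single-term problem by a conformal map. They proved that, for $j>1$, the extremal density is a mixture of hyperbolic cosines with frequencies filling $(0,\infty)$. That density is unbounded, so it does not define an admissible taper. Their differential equation is derived for a single power and does not cover a sum such as $V_k$. Theorem \ref{t3} is a counterpart of their representation for such a sum. Its proof is different and uses the particular coefficients $\binom kj^2$.

The leading constant in Theorem \ref{t5} corresponds to the estimate $(\pi j)^{-1/2}(1+O(j^{-1}\log j))$ of \cite{BCOS} for the single-term minimum. The proof of Theorem \ref{t5}, run with a single power, identifies the logarithmic term there as well:
\[
\inf_he_j(h)=(\pi j)^{-1/2}\Bigl(1+\frac{\log j}{6j}+O\Bigl(\frac1j\Bigr)\Bigr).
\]
\end{remark}

\begin{remark}
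The criterion in this paper is the limiting variance as $T\to\infty$ with $k$ fixed. We make no claim about bias or finite samples, where the edge peaks of $h_k$ may be costly. Nor do we treat sums over Fourier frequencies, which have a different variance \cite{DeoChen}. We do not know whether $h_k$ is monotone on $[0,1]$ for all $\kappa>0$ when $k\ge3$. The proof of Theorem \ref{t3} applies whenever $\kappa>0$ and the polynomial \eqref{Q} below has only real simple zeros.
\end{remark}

\section{Proofs}

Theorem \ref{t1} is proved with the cumulant technique used in \cite{Sakhno}, and Theorem \ref{t2} by convexity and a dilation identity of Pohozaev type. For Theorem \ref{t3} we convert the Euler--Lagrange equation into an algebraic equation for a Cauchy transform, and show that its branch points cannot leave the real axis. Theorems \ref{t4} and \ref{t5} follow from estimates of the individual lobes of $\hat g$.

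Throughout, $c$ and $C$ are positive constants that may change from line to line. We put $w_1=\kappa k^2$, $w_j=\binom kj^2$ for $2\le j\le k$, and
\[
F(y)=\sum_{j=1}^kw_jy^{2j},\qquad \mathcal E(g)=\int_\R F(|\hat g(u)|)\,du,
\]
so that $\mathcal E(h^2/2)=\pi V_k(h)$. Functions on $[-1,1]$ are extended by zero.

\begin{proof}[Proof of Theorem \ref{t1}]
Let $Z(\lambda)=(2\pi H_{2,T}(0))^{-1/2}d_T(\lambda)$. By the Leonov--Shiryaev formula \cite[Theorem 2.3.2]{Brillinger},
\[
\var J_{k,T}(\varphi)=\sum_\nu\int_{\Lambda^2}\varphi(\alpha)\varphi(\beta)\prod_{b\in\nu}\cum\bigl(Z(\lambda),\lambda\in b\bigr)\,d\alpha\,d\beta .
\]
Here $\nu$ runs over the indecomposable partitions, without singletons, of the table with rows $(\alpha,-\alpha,\dots,\alpha,-\alpha)$ and $(\beta,-\beta,\dots,\beta,-\beta)$, each of length $2k$. With $\gamma_m=-\gamma_1-\dots-\gamma_{m-1}$,
\begin{equation}\label{cum}
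\cum\bigl(d_T(\lambda_1),\dots,d_T(\lambda_m)\bigr)=\int_{\Lambda^{m-1}}f_m(\gamma)\prod_{i=1}^mH_{1,T}(\lambda_i-\gamma_i)\,d\gamma .
\end{equation}
Bounded variation gives $|H_{m,T}(\lambda)|\le C\min(T,1/|\lambda|)$ on $\Lambda$. Hence $\|H_{1,T}\|_{m/(m-1)}\le CT^{1/m}$, and \eqref{cum} is uniformly $O(T)$ by Young's inequality. The part of the integral where some $\lambda_i-\gamma_i$ lies outside a fixed neighborhood of $0$ is $O(\log^{m-1}T)$. So, for fixed frequencies, \eqref{cum} equals
\[
(2\pi)^{m-1}f_m(\lambda_1,\dots,\lambda_{m-1})H_{m,T}(0)+o(T)
\]
if $\sum\lambda_i=0$ modulo $2\pi$, and is $o(T)$ otherwise.

A partition with $p$ blocks has integrand $O(T^{p-2k})$, so only $p=2k-1$ and $p=2k$ matter. For $p=2k-1$ we use dominated convergence. For almost all $(\alpha,\beta)$, the only surviving partitions consist of one block $(\alpha,-\alpha,\beta,-\beta)$ and of pairs $(\alpha,-\alpha)$ and $(\beta,-\beta)$. There are $(k\,k!)^2$ of them, and together they contribute $\pi(k\,k!)^2e_1(h)B$ to the limit.

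For $p=2k$ all blocks are pairs, and at least two pairs join the rows. Put $\rho_T=H_{2,T}/H_{2,T}(0)$ and
\begin{align*}
\epsilon_T(\alpha,\beta)&=EZ(\alpha)Z(-\beta)-f(\alpha)\rho_T(\alpha-\beta)\\
&=\frac1{2\pi H_{2,T}(0)}\int_\Lambda\bigl(f(\gamma)-f(\alpha)\bigr)H_{1,T}(\alpha-\gamma)H_{1,T}(\gamma-\beta)\,d\gamma .
\end{align*}
By continuity of $f$, we have $\int|f(\gamma)-f(\alpha)|^2|H_{1,T}(\alpha-\gamma)|^2d\gamma=o(T)$ uniformly in $\alpha$. The Cauchy--Schwarz inequality gives $\sup|\epsilon_T|\to0$. Convolution with $H_{1,T}$ is bounded on $L_2(\Lambda)$ uniformly in $T$, so also $\sup_\alpha\int|\epsilon_T|^2d\beta=o(1/T)$. Since $\int|\rho_T|^2=O(1/T)$, all terms $\epsilon_T$ may be dropped.

A pair of equal entries from one row produces a factor $\rho_T(\pm2\alpha)$ or $\rho_T(\pm2\beta)$, which tends to zero almost everywhere. Such partitions contribute $o(1/T)$. Partitions involving both $\alpha-\beta$ and $\alpha+\beta$ contribute $O(\|\rho_T\|_1^2)=O(T^{-2}\log^2T)$. For each $j=1,\dots,k$ and each choice of sign there remain $\binom kj^4(j!)^2((k-j)!)^2=(k!)^2\binom kj^2$ partitions, each giving
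\[
\int_{\Lambda^2}\varphi(\alpha)\varphi(\beta)f^{k+j}(\alpha)f^{k-j}(\beta)|\rho_T(\alpha\pm\beta)|^{2j}\,d\alpha\,d\beta=\frac{\pi e_j(h)A+o(1)}{2T}.
\]
Here we used $\rho_T(u/T)\to\hat g(u)$ and $|\rho_T(u/T)|\le C\min(1,1/|u|)$ for $|u|\le\pi T$. Summation gives the variance formula. Applied to the first power and the weight $\varphi f^{k-1}$, it shows that $A+B\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The functional $\mathcal E$ is continuous and strictly convex on $L_2(-1,1)$. If $g$ is even, its derivative at $g$ in the direction $q$ is $2\pi\int Uq$, where
\begin{equation}\label{U}
U=2w_1g+W,\qquad W=\sum_{j=2}^k2jw_j\,g^{*(2j-1)} .
\end{equation}

Let $\kappa>0$. Then $\mathcal E-2\pi w_1\|\cdot\|_2^2$ is convex, so $\mathcal E$ has a unique minimizer $g$ among the probability densities in $L_2(-1,1)$. By uniqueness it is even. Put $\mu=\int Ug$. We have $\int Uq\ge\mu$ for all such densities $q$. Hence $U\ge\mu$ almost everywhere on $[-1,1]$, with equality where $g>0$. In other words,
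\begin{equation}\label{EL}
2w_1g=(\mu-W)_+\quad\text{on }[-1,1].
\end{equation}
In particular, $g$ is bounded.

Write $W=(K_1+K_2)*g$, where $K_1$ is smooth with compact support and $\|K_2\|_1\le w_1$. By \eqref{EL}, the function $\omega(\tau)=\|g(\cdot+\tau)-g\|_1$ satisfies
\[
\omega(\tau)\le2\|g\|_\infty|\tau|+(2w_1)^{-1}\|K_1'\|_1|\tau|+\omega(\tau)/2 .
\]
So $g$ has bounded variation. Therefore $(g^{*3})''=g*dg*dg$ is bounded, $W'$ is Lipschitz, and $g$ is Lipschitz on $[-1,1]$.

We must also check that $h=\sqrt{2g}$ has bounded variation. If $W'$ vanishes somewhere in $[s,t]\subset[-1,1]$, then $|W(t)-W(s)|\le C(t-s)^2$, so $|h(t)-h(s)|\le C(t-s)$. Every other interval of a partition lies in a component of $\{W'\ne0\}\cap[-1,1]$. On such a component $h$ is monotone. Its closure contains a zero of $W'$, since $W'(0)=0$, so the variation of $h$ on it is at most $C$ times its length. Thus $h$ satisfies Assumption H, and $h_k=h$.

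For any even density $g$ of bounded variation, differentiate at $x=0$ the identity
\[
\int tg(t)\,g^{*(2j-1)}(x-t)\,dt=\frac x{2j}\,g^{*2j}(x),\qquad j\ge2 .
\]
Multiplying by $2jw_j$ and summing, we get
\begin{equation}\label{poh}
\int tg(t)W'(t)\,dt=-\sum_{j=2}^kw_j\|g^{*j}\|_2^2 .
\end{equation}
By \eqref{EL}, $g\,(2w_1g'+W')=0$ almost everywhere on $(-1,1)$. Multiply by $t$ and integrate. By \eqref{poh},
\[
2w_1g^2(1)=\sum_{j=1}^kw_j\|g^{*j}\|_2^2=\tfrac12V_k(h_k),
\]
which is \eqref{edge}.

Now let $\kappa=0$, and suppose that a minimizing taper exists. The densities $h^2/2$ form a convex set, so the minimizer is even. As before, $W=\mu$ almost everywhere on $\{g>0\}$. Then $gW'=0$ almost everywhere, which contradicts \eqref{poh}. This proves (1).

Since $V_k(h_1)>\kappa k^2$, statement (1) shows that $h_1$ is never a minimizer. Finally, suppose that $g$ is even and nonincreasing on $[0,1]$. Then it is a mixture of uniform densities on intervals $[-b,b]$ with $b\le1$. Hence $(g*q)(0)\ge\frac12\int_{-1}^1q$ for every even unimodal density $q$. Convolutions of even unimodal densities are even and unimodal. We may therefore replace the factors in $e_j(h)=2g^{*2j}(0)$, one at a time, by the uniform density on $[-1,1]$ without increasing the value. So $e_j(h)\ge e_j(h_1)$.
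\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We divide the proof into six steps.

\step{Step 1. A polynomial with real zeros.}
We claim that
\begin{equation}\label{Q}
Q(r)=\sum_{j=1}^kw_jj^2\binom{2j}jr^{j-1}
\end{equation}
has $k-1$ distinct negative zeros. This is clear for $k=2$. Let $\kappa=1$ and $n=k-1$, so that $Q(r)=k^2\sum_{i=0}^n\binom ni^2\binom{2i+2}{i+1}r^i$. The formula $\binom{2i+2}{i+1}=\frac1\pi\int_0^4t^i\sqrt{t/(4-t)}\,dt$ gives
\begin{equation}\label{abel}
Q(-X/4)=\frac{4k^2}{\pi X}\int_0^XL(\xi)\sqrt{\frac\xi{X-\xi}}\,d\xi,\qquad X>0,
\end{equation}
where
\[
L(\xi)=\sum_{i=0}^n\binom ni^2(-\xi)^i=(1+\xi)^n\,\mathsf P_n\Bigl(\frac{1-\xi}{1+\xi}\Bigr)
\]
and $\mathsf P_n$ is the Legendre polynomial. Thus $L$ has simple positive zeros $\xi_1<\dots<\xi_n$. Put $\xi_0=0$.

By Legendre's equation, $v=(1+\xi)^{-n-1}L$ satisfies
\[
(pv')'+qv=0,\qquad p=\xi(1+\xi)^2,\quad q=n^2+n+1+\xi .
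\]
We use Sonin's argument \cite[\S7.31]{Szego}. The function $(pv')^2+pqv^2$ has derivative $(pq)'v^2$, so the numbers $b_i=|pv'|(\xi_i)$ increase strictly, starting from $b_0=0$. Hence the integrals $\int_{\xi_{i-1}}^{\xi_i}q|v|=b_{i-1}+b_i$ increase as well.

The integrand in \eqref{abel} is $qv$ times a positive increasing function. For $X=\xi_i$ the integral is therefore an alternating sum of $i$ terms of increasing size, and it has the sign $(-1)^{i-1}$. For large $X$ its sign is $(-1)^n$. The claim follows. We denote by $-r_1$ the zero of $Q$ nearest to the origin.

\step{Step 2. An algebraic equation.}
We drop the sign constraint and let the mass vary. For $m>0$, let $g=g_m$ minimize $\mathcal E$ over all real $g\in L_2(-1,1)$ with $\int g=m$. By strong convexity, $g_m$ is unique, even and continuous in $m$, and $\|g_m\|_2=O(m)$ as $m\to0$. The function $U$ in \eqref{U} now equals a constant $\mu$ almost everywhere on $(-1,1)$, and
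\[
\mu m=\int Ug\ge2w_1\|g\|_2^2\ge w_1m^2 .
\]
Moreover, $U$ vanishes for $|t|>2k-1$ and depends continuously on $m$ in $L_1$. Both $\|U\|_1$ and $\mu$ are $O(m)$ as $m\to0$.

For complex $s$ define
\begin{gather*}
\Phi(s)=\int_{-1}^1g(t)e^{st}dt,\qquad
G(s)=\int_1^\infty U(t)e^{-st}dt-\mu\frac{e^{-s}}s,\\
\Psi(s)=\frac{G(-s)-G(s)}2=\mu\frac{\cosh s}s+\int_1^\infty U(t)\sinh(st)\,dt .
\end{gather*}
Since $U=\mu$ on $(-1,1)$, we have $G(s)+G(-s)=\int Ue^{st}dt=F'(\Phi(s))$. Thus $G=\frac12F'(\Phi)-\Psi$.

Let $\Pi(P,M)$ be the sum of those monomials of $F'(P+M)$ in which $P$ has a higher exponent than $M$. A telescoping sum gives $(\partial_P-\partial_M)\Pi=Q(PM)$. Therefore, with
\[
P=\Phi/2-y,\qquad M=\Phi/2+y,\qquad N(y,\Phi)=\int_0^yQ(\Phi^2/4-\xi^2)\,d\xi,
\]
we have $\Pi(P,M)=\frac12F'(\Phi)-N(y,\Phi)$. So the equation $\Pi(P,M)=G(s)$ is equivalent to
\begin{equation}\label{alg}
N(y,\Phi(s))=\Psi(s).
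\end{equation}
As a polynomial in $y$, $N$ is odd and of degree $2k-1$, with a constant leading coefficient.

\step{Step 3. A root of \eqref{alg} near infinity.}
In the half-plane $\re s>-1$, both $e^{-s}\Phi(s)$ and $e^sG(s)$ tend to zero as $|s|\to\infty$, by the Riemann--Lebesgue lemma. The convergence is locally uniform in $m$. Choose $R$, locally independent of $m$, so that
\begin{equation}\label{R}
|e^{-s}\Phi(s)|+|e^sG(s)|\le\epsilon_0\qquad(\re s>-1,\ |s|>R),
\end{equation}
where $\epsilon_0$ is a sufficiently small constant depending only on $F$.

Every monomial of $\Pi$ has the form $P\cdot P^{2i}(PM)^l$, and $PM=P\Phi-P^2$. In terms of $z=e^sP$, equation \eqref{alg} therefore reads
\[
z\bigl[2w_1+\Pi_0(e^{-2s}z^2,\ ze^{-s}\Phi(s))\bigr]=e^sG(s),
\]
where $\Pi_0$ is a polynomial without constant term. By Rouch\'e's theorem, for $s$ as in \eqref{R} there is exactly one solution $z(s)$ in a fixed small disc. It is analytic in $s$, continuous in $m$, real for real $s$, and $|z(s)|\le|e^sG(s)|/w_1$.

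Let $y(s)=\Phi(s)/2-e^{-s}z(s)$. For $|\re s|<1$ and $|s|>R$, both $y(s)$ and $-y(-s)$ are small roots of \eqref{alg}, and $\Phi(s)$ is small. They coincide, because $N_y(0,0)=2w_1\ne0$. Hence $y$ extends to an odd analytic root of \eqref{alg} on $|s|>R$, and $M(s)=P(-s)$. For $\re s\le0$,
\[
e^sP(s)=e^s\Phi(s)-e^{2s}z(-s)\to0\qquad(|s|\to\infty).
\]
Thus $e^sP(s)$ and $e^{-s}M(s)$ are analytic at infinity and vanish there.

It follows that
\begin{equation}\label{contour}
g(t)=\frac1{2\pi i}\oint_{|s|=2R}y(s)e^{-st}\,ds,\qquad|t|<1 .
\end{equation}
Indeed, multiply the right side by $e^{\zeta t}$, where $|\zeta|>2R$, and integrate over $(-1,1)$. Since $M-y=P+y$ is entire, the result is
\[
\frac{e^\zeta}{2\pi i}\oint\frac{e^{-s}M(s)}{\zeta-s}\,ds+\frac{e^{-\zeta}}{2\pi i}\oint\frac{e^sP(s)}{\zeta-s}\,ds=M(\zeta)+P(\zeta)=\Phi(\zeta).
\]

\step{Step 4. Good masses form a closed set.}
Call $m$ \emph{good} if $g_m(t)=\int e^{-xt}\nu(dx)$ on $(-1,1)$ for some positive even measure $\nu$ with compact support. In that case
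\[
\Phi(s)=e^sC_-(s)-e^{-s}C_+(s),\qquad C_\pm(s)=\int\frac{e^{\pm x}\nu(dx)}{s-x}.
\]
Compare this with $\Phi=M+P$. Since $e^{2s}$ is not meromorphic at infinity, $M=e^sC_-$ and $P=-e^{-s}C_+$. Hence
\begin{equation}\label{cauchy}
y(s)=\frac{e^sC_-(s)+e^{-s}C_+(s)}2=\int\frac{\cosh(s-x)}{s-x}\,\nu(dx),\qquad y^2-\frac{\Phi^2}4=C_+C_- .
\end{equation}
Also $C_+=-e^sP$ is analytic for $|s|>R$, so $\nu$ is supported in $[-R,R]$. Its total mass is at most $m/2$. By weak compactness, the good masses form a closed subset of $(0,\infty)$.

\step{Step 5. The root at a good mass.}
Let $\HH$ be the open upper half-plane, and put $\gamma=1/(2k-1)$. Near the real axis define
\[
\eta(s)=\sqrt{\Phi^2(s)/4+r_1},\qquad\Delta(s)=\Psi(s)-N(\eta(s),\Phi(s)).
\]
Let $m$ be good, and continue $y$ to $\HH$ by \eqref{cauchy}. We prove that, for some $a>0$:
\begin{enumerate}
\item[(a)] $y$ extends continuously to $\overline\HH\setminus\{0\}$ and is a simple root of \eqref{alg} there, except at $\pm a$;
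\item[(b)] $\im y(x)<0$ for $0<|x|<a$, and $y(x)$ is real for $|x|\ge a$;
\item[(c)] $y(s)\sim-ic\,(s/i)^{-\gamma}$ as $s\to0$ in $\overline\HH$;
\item[(d)] $y(\pm a)=\pm\eta(a)$, and $\Delta$ has a simple zero at $a$.
\end{enumerate}
Since $y(-\bar s)=-\overline{y(s)}$, on the real axis it suffices to consider $x>0$.

In $\HH$ we have $\im C_\pm<0$, so $C_+C_-$ is never a positive number. By Step 1, $N_y=Q(-C_+C_-)\ne0$ there. At a real point $x\ne0$ the cluster set of $y$ is connected and consists of roots of \eqref{alg}, so it is a single point. This gives the continuous extension.

As $s\to0$, the product $s\,y^{2k-1}$ has a nonzero limit, hence so does $(s/i)^\gamma y$. On the positive imaginary axis, $y$ is imaginary and differs from $\int\nu(dx)/(s-x)$ by a bounded term near $0$. This gives (c). By Stieltjes inversion, $\nu$ has the density $-\pi^{-1}\im y(x)$, which is positive near $0$. Let $a$ be its first positive zero. Note also that $\Psi(x)>0$ for $x>0$, because $g\ge0$ implies $U\ge0$.

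To identify $y(a)$, consider $N(\cdot,\theta)$ for real $\theta$. By Step 1 its critical points are real and simple, and those nearest to $0$ are $\pm\sqrt{\theta^2/4+r_1}$. Its critical values are real. So the branch $\Theta(\cdot,\theta)$ of its inverse with $\Theta(0,\theta)=0$ continues to the lower half-plane and maps that half-plane into itself. It preserves the negative imaginary axis. By the cluster set argument it extends to the closed half-plane, continuously in both variables.

Every real value $b$ of $\Theta(\cdot,\theta)$ satisfies
\begin{equation}\label{realvalues}
|b|\le\sqrt{\theta^2/4+r_1}.
\end{equation}
Indeed, if $b\ne0$, then $\Theta$ maps the lower semicircle from $0$ to $N(b,\theta)$ onto a simple arc from $0$ to $b$ in the lower half-plane. By the maximum principle, $\im N\le0$ between this arc and the real axis. Hence $N_y\ge0$ between $0$ and $b$, whereas $N_y$ changes sign at each critical point.

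For small $x>0$, the roots of \eqref{alg} are asymptotic to the $2k-1$ distinct roots of a multiple of $1/x$. Both $y(x)$ and $\Theta(\Psi(x),\Phi(x))$ are roots with argument tending to $-\pi/2+\pi\gamma/2$, so they coincide. A nonreal root of \eqref{alg} at a real point is simple. By continuity they therefore coincide on all of $(0,a]$. At $a$ the roots $y$ and $\bar y$ merge, so $y(a)$ is a critical point. By \eqref{realvalues}, $y(a)=\pm\eta(a)$, and $\Psi(a)>0$ forces the plus sign. Consequently $C_\pm(a)>0$ and $C_+(a)C_-(a)=r_1$.

The critical point $\eta(a)$ is a nondegenerate local maximum of $N$, so $(y-\eta)^2\sim-c\Delta$ as $s\to a$. Let $l$ be the order of the zero of $\Delta$ at $a$. Then
\[
C_+C_--r_1=y^2-\eta^2\sim c_1(s-a)^{l/2}\qquad(s\to a,\ s\in\overline\HH)
\]
with a complex $c_1\ne0$. Just to the left of $a$ the root is nonreal, so $\Delta>0$ and the argument of $y-\eta$ tends to $-\pi/2$. Hence the argument of $c_1(s-a)^{l/2}$ is
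\[
-\frac\pi2-\frac l2\bigl(\pi-\arg(s-a)\bigr).
\]
If $l\ge2$, this equals $-5\pi/4$ on some ray in $\HH$. But $\im(C_+C_-)<0$ in $\HH$ near $a$, because both factors have positive real part and negative imaginary part. So $l=1$, which proves (d).

It follows that $\Delta<0$ and $y$ is real just to the right of $a$. Let $(a,a')$ be the maximal interval that carries no mass of $\nu$. On it both $C_+$ and $C_-$ are real and strictly decreasing. Their product can return to $r_1$, at a finite $x\in(a,a']$, only if both are negative. By \eqref{cauchy} we would then have $y(x)=-\eta(x)$ and so $\Psi(x)<0$, which is false. Thus $|y(x)|<\eta(x)$ at all these points, and the root is simple. If $a'$ were finite, this simple real root would stay real near $a'$, contradicting maximality. So $a'=\infty$, and (a) and (b) follow.

\step{Step 6. Good masses form a nonempty open set.}
We first show that (a)--(d) are stable on a closed upper half-disc of radius $R'>a$. Replace $\Phi$ and $s\Psi$ by even entire functions, real on $\R$, that are close enough to them on $|s|\le2R'$. We claim that the new equation has a root $\tilde y$ on the half-disc that satisfies (a)--(d), with some $\tilde a$ in place of $a$, and is close to $y$ on $|s|=R'$.

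Fix small discs about $0$ and $\pm a$. Outside them, the implicit function theorem and compactness give a unique simple root $\tilde y$ near $y$. On the real segments, $\im\tilde y<0$ where $\im y<0$, and $\tilde y$ is real where $y$ is real.

In the disc about $a$, the perturbed function $\tilde\Delta$ has exactly one zero $\tilde a$. It is simple, and it is real by symmetry. The two roots near $\eta(a)$ are analytic functions of $s$ and $\pm(-\tilde\Delta(s))^{1/2}$. So $\tilde y$ continues to the upper half of this disc. It is real to the right of $\tilde a$ and nonreal to the left, where its imaginary part stays negative by continuity. The disc about $-a$ is treated in the same way.

In the punctured disc about $0$ all roots are large, hence simple. Up to a small relative error, they are the $(2k-1)$th roots of a fixed multiple of $1/s$. So $\tilde y$ continues to the upper half of this disc, stays near the branch in (c), and has negative imaginary part. This proves the claim.

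Now let $m$ be good, let $m'$ be close to $m$, and take $R'=2R$. On the semicircle $|s|=2R$, both $\tilde y$ and the root constructed for $m'$ in Step 3 are close to the simple root $y$, so they coincide. By reflection, the root for $m'$ continues to $\mathbb C\setminus[-\tilde a,\tilde a]$. Since $\gamma<1$, we may contract the contour in \eqref{contour}, and we get
\[
g_{m'}(t)=-\frac1\pi\int_{-\tilde a}^{\tilde a}e^{-xt}\im\tilde y(x)\,dx .
\]
So $m'$ is good.

Finally, let $m\to0$. The left side of \eqref{R} is at most $Cm(1+1/|s|)$, and $\mu\ge w_1m$. We may therefore take $R=R_0\mu$ with any sufficiently large constant $R_0$. In the variable $\zeta=s/\mu$ we have $\Phi\to0$ and $\zeta\Psi\to1$ locally uniformly. The limiting equation $N(y,0)=1/\zeta$ has the root $\Theta(1/\zeta,0)$. By \eqref{realvalues}, this root satisfies (a)--(d) with $a=1/N(\sqrt{r_1},0)$. Apply the claim with $R'=2R_0$. On the semicircle $|\zeta|=2R_0$, both $\tilde y$ and the root from Step 3 are small, so they coincide. As above, all small $m$ are good.

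By connectedness every $m>0$ is good. For $m=1$ the unconstrained minimizer is thus positive, so it equals $h_k^2/2$. The theorem follows with $\nu_k=-4\pi^{-1}\im y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $X$ be a random variable with density $g$, and put
\[
\rho(u)=\re\hat g(u)=E\cos uX,\quad\sigma^2=EX^2,\quad\delta=1-\sigma^2,\quad a_n=1-(-1)^n\rho(n\pi).
\]
We call $[n\pi-\pi/2,n\pi+\pi/2]$ the $n$th lobe. The Wallis integrals $\omega_p=\int_{-\pi/2}^{\pi/2}\cos^pu\,du$ decrease and satisfy $\omega_p\omega_{p+1}=2\pi/(p+1)$. Hence $\omega_p>\sqrt{2\pi/(p+1)}$.

Near the origin we use the classical comparison with a cosine (compare \cite{BCOS}):
\begin{equation}\label{cos}
\rho(u)\ge\cos\sigma u\qquad(\sigma|u|\le\pi/2).
\end{equation}
To see this, note that $\cos x\ge\cos s-\frac{\sin s}{2s}(x^2-s^2)$ for $0<s\le\pi/2$ and all real $x$. Indeed, for $x>0$ the derivative of the difference has the sign of $x-s$. Take $x=uX$ and $s=\sigma|u|$, and average.

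For the other lobes, observe that
\[
\frac{(-1)^n}2\bigl[\rho(n\pi+v)+\rho(n\pi-v)\bigr]=\rho(v)-E\bigl[(1-(-1)^n\cos n\pi X)\cos vX\bigr]\ge1-\frac{v^2}2-a_n .
\]
By convexity, for $p\ge1$ and all $n\in\mathbb Z$,
\begin{equation}\label{lobe}
\int_{|u-n\pi|\le\pi/2}|\rho|^p\,du\ge\sqrt2\,(1-a_n)_+^{p+1/2}\omega_{2p+1}\ge(1-a_n)_+^{p+1/2}\sqrt{\frac{2\pi}{p+1}} .
\end{equation}

Let $p=2j\ge4$. If $\sigma^2\le p/(p+1)$, then \eqref{cos} gives $\int|\rho|^p\ge\omega_p/\sigma>\sqrt{2\pi/p}$. Otherwise $a_1\le2\delta<2/(p+1)$, because $1+\cos\pi t\le2(1-t^2)$ on $[-1,1]$. Then \eqref{lobe} for $n=0,\pm1$ gives
\[
\int|\rho|^p\,du\ge\sqrt{\frac{2\pi}{p+1}}\Bigl(1+2\Bigl(\frac35\Bigr)^5\Bigr)>\sqrt{\frac{2\pi}p},
\]
since $1+2(3/5)^5>\sqrt{5/4}$. In both cases $\pi e_j(h)>\sqrt{2\pi/p}$.

For the rectangular window we need
\begin{equation}\label{ball}
\pi e_j(h_1)=\int_\R\Bigl|\frac{\sin u}u\Bigr|^pdu<\sqrt{\frac{6\pi}p},\qquad p=4,6,\dots
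\end{equation}
This is a known refinement of Ball's inequality \cite{Ball}, and the proof is short. For $p=4$ the integral is $2\pi/3$. For $p\ge6$, use $\log(\sin u/u)\le-u^2/6-u^4/180$ on $|u|<\pi$, keeping the quartic term only for $1\le|u|\le3/2$. The integral is at most
\[
\sqrt{6\pi/p}-e^{-3p/8}(1-e^{-p/180})+2\pi^{1-p}/(p-1).
\]
The subtracted term exceeds $(2/\pi)^p/31$, which exceeds the last term. This proves \eqref{ball}.

Thus $e_j(h)>e_j(h_1)/\sqrt3$ for $j\ge2$, while $e_1(h)\ge e_1(h_1)$. Sum with the weights $w_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
We keep the notation of the preceding proof.

\step{Step 1. Preliminary estimates.}
The number $\kappa$ stays bounded as $k\to\infty$. Indeed, $|B|\le2\pi\|f_4\|_\infty\int\varphi^2f^{2k-2}$, and the ratio $\int\varphi^2f^{2k-2}/\int\varphi^2f^{2k}$ is nonincreasing in $k$ by the Cauchy--Schwarz inequality.

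Put $F_k=F/\binom{2k}k$. Let $\mathcal P$ take the value $2j$ with probability $\binom kj^2/\binom{2k}k$, for $0\le j\le k$. Then $F_k(y)=E|y|^{\mathcal P}+O(3^{-k})$ for $|y|\le1$. The variable $\mathcal P/2$ is hypergeometric and $E\mathcal P=k$. Hoeffding's inequality \cite{Hoeffding} gives $Ee^{x(\mathcal P-k)}\le e^{kx^2/2}$ for real $x$. Together with Jensen's inequality, this yields
\begin{equation}\label{Fk}
(1-x)^k-O(3^{-k})\le F_k(1-x)\le e^{-kx+kx^2/2}+O(3^{-k}),\qquad0\le x\le1 .
\end{equation}

By Laplace's method,
\[
\omega_p=\sqrt{\frac{2\pi}p}\Bigl(1-\frac1{4p}+O(p^{-2})\Bigr),\qquad
\int_\R\Bigl|\frac{\sin u}u\Bigr|^pdu=\sqrt{\frac{6\pi}p}\Bigl(1-\frac3{20p}+O(p^{-2})\Bigr).
\]
The event $|\mathcal P-k|>k^{2/3}$ has probability $O(e^{-ck^{1/3}})$. Hence
\begin{equation}\label{flat}
\begin{gathered}
c_k:=\int_{-\pi/2}^{\pi/2}F_k(\cos u)\,du\sim\sqrt{\frac{2\pi}k},\\
\int_\R F_k\Bigl(\frac{\sin u}u\Bigr)du=\sqrt3\,c_k\Bigl(1+\frac1{10k}+o\Bigl(\frac1k\Bigr)\Bigr).
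\end{gathered}
\end{equation}
Define
\[
\ell_n=\log(k\pi^2n^2),\qquad S_k=\sum_{n\ge1}\frac{2(\ell_n+1)}{\pi^2n^2}=\frac{\log k}3+C_0+\frac1{10}.
\]
By convexity, the infimum of $V_k$ may be taken over even tapers, for which $\rho=\hat g$. In view of \eqref{flat}, statement (1) is equivalent to
\begin{equation}\label{goal}
\inf_h\int_\R F_k(\rho)\,du=c_k\Bigl(1+\frac{S_k}k+o\Bigl(\frac1k\Bigr)\Bigr).
\end{equation}
We shall use the Fourier series of $1-t^2$ on $[-1,1]$, which gives
\begin{equation}\label{delta}
1-t^2=\frac4{\pi^2}\sum_{n\ge1}\frac{1-(-1)^n\cos n\pi t}{n^2},\qquad\frac\delta2=\sum_{n\ge1}\frac{2a_n}{\pi^2n^2}.
\end{equation}

\step{Step 2. The upper bound.}
Let $\gamma_0$ be Euler's constant. Kummer's formula \cite[\S1.7]{AAR} states that
\[
2\pi n\int_0^1\log\Gamma(x)\sin(2\pi nx)\,dx=\gamma_0+\log2\pi n .
\]
Put $q_*(z)=k^{-1}(\log4k+D(1-z))$. Integrating by parts and using $\psi(1/2)=-\gamma_0-\log4$, we obtain
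\begin{equation}\label{kummer}
k\int_0^1(1-\cos n\pi z)\,q_*(z)\,dz=\log4k+2\psi(1/2)+2(\gamma_0+\log2\pi n)=\ell_n .
\end{equation}

Let $q=q_*$ on $(k^{-3},1]$, and let $q$ be the constant on $[0,k^{-3}]$ that makes it a probability density. Since $D(1-z)=2/z+O(1)$, the interval $(k^{-3},1]$ has mass $O(k^{-1}\log k)$, and $q$ is nonincreasing for large $k$. Take $X=\pm(1-\xi)$ with an independent symmetric sign, where $\xi$ has density $q$. The corresponding taper satisfies Assumption H. By \eqref{kummer} and the first identity in \eqref{delta},
\[
ka_n=\ell_n+O(k^{-3})\quad(1\le n\le k),\qquad\frac{k\delta}2=\sum_{n\ge1}\frac{2\ell_n}{\pi^2n^2}+O(k^{-2}).
\]
In particular, $\delta=O(k^{-1}\log k)$.

On the central lobe, expand $y\mapsto\cos(u\sqrt y)$ about $y=\sigma^2$. Together with \eqref{cos}, this gives
\[
0\le\rho(u)-\cos\sigma u\le Cu^4\var(X^2)\le C\delta u^4,
\]
so $0\le\rho(u)\le e^{-cu^2}$ there. For $p\ge2$, the integral of $\rho^p$ over this lobe is therefore at most $\omega_p/\sigma+C\delta p^{-3/2}$. Averaging over $p$, we see that the central lobe contributes at most $c_k(1+\delta/2+o(1/k))$.

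Let $1\le n\le k$ and $|v|\le\pi/2$. The derivative in $v$ of $(-1)^n\rho(n\pi+v)=E\cos(v-(n\pi+v)\xi)$ is $-\sin v+O(k^{-1}\log k)$. Hence, uniformly in $n$,
\[
(-1)^n\rho(n\pi+v)=\cos v-a_n+O(|v|k^{-1}\log k).
\]
By \eqref{Fk}, $F_k(\rho(n\pi+v))$ is at most $(1+o(1))e^{-ka_n-kv^2/2}+O(3^{-k})$ for $|v|\le k^{-1/3}$. For the other $v$ it is $O(e^{-ck^{1/3}})$. Each of the lobes $\pm n$ thus contributes at most $(1+o(1))c_k/(k\pi^2n^2)$.

It remains to treat $u\ge k$. Since $q$ is nonincreasing, for every $z\in[0,1)$,
\[
|\rho(u)|\le|Ee^{iu\xi}|\le1-\int_z^1q+\frac{2q(z+)}u .
\]
For $k\le u\le k^4$ take $z=\max(1/u,k^{-3})$. Then $|\rho(u)|\le1-k^{-1}(\log(k/z^2)-C)$, so $F_k(\rho(u))\le Cz^2/k$. This range contributes $O(k^{-2})=o(c_k/k)$. For $u>k^4$ take $z=0$, which gives $|\rho(u)|\le2k^3/u\le2/k$. Since $F(y)\le Ck^2y^2$ for $|y|\le2/k$, this range contributes $O(3^{-k})$. Adding all contributions proves the upper bound in \eqref{goal}.

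\step{Step 3. The lower bound.}
Consider any taper with $\int F_k(\rho)\le2c_k$. The error terms below are uniform over such tapers. By \eqref{cos} we have $\sigma\ge1/2$, and the central lobe contributes at least
\[
c_k/\sigma-O(e^{-ck})\ge c_k(1+\delta/2)-O(e^{-ck}).
\]

Put $x_n=ka_n-\ell_n$. There are numbers $\tau_k\ge0$, tending to zero, such that for $1\le n\le k$ each of the lobes $\pm n$ contributes at least
\[
\frac{c_k}{k\pi^2n^2}\Bigl(e^{-x_n-\tau_k}-\frac1k\Bigr).
\]
Indeed, if $x_n>\log k$, this expression is negative. Otherwise $a_n=O(k^{-1}\log k)$, so $(1-a_n)^{k+1/2}=e^{-ka_n+o(1)}$. The bound then follows from \eqref{Fk} and from \eqref{lobe} with $p=k$.

Now sum over the lobes and use \eqref{delta}. For $n>k$ use $x_n\ge|x_n|-2\ell_n$, which holds because $a_n\ge0$, and $\sum_{n>k}\ell_n/n^2\to0$. With $\Omega(x)=x-1+e^{-x}\ge0$, we get
\begin{equation}\label{stab}
k\Bigl(\frac1{c_k}\int F_k(\rho)\,du-1\Bigr)-S_k\ge\sum_{n\le k}\frac{2\,\Omega(x_n+\tau_k)}{\pi^2n^2}+\sum_{n>k}\frac{2|x_n|}{\pi^2n^2}-o(1).
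\end{equation}
This completes the proof of \eqref{goal} and of (1).

\step{Step 4. The profile.}
Let $f_4=0$, so that $\kappa=1$ for every $k$, and take $h=h_k$. The left side of \eqref{stab} tends to zero. For each $\epsilon>0$ we have $|x|\le\epsilon+C_\epsilon\Omega(x)$. It follows that $\sum_n|x_n|/n^2\to0$.

Let $\chi$ be smooth and even, with compact support in $(-1,1)$. Since $\chi(1)=0$, its Fourier series can be written as $\sum_{n\ge1}b_n(1-(-1)^n\cos n\pi t)$, with $b_n=O(n^{-2})$. By \eqref{kummer},
\[
\int_{-1}^1\chi(t)\bigl(kh_k^2(t)-\log4k-D(t)\bigr)\,dt=2\sum_{n\ge1}b_nx_n\to0 .
\]
For odd $\chi$ the integral vanishes. So $kh_k^2-\log4k\to D$ in the sense of distributions on $(-1,1)$. These functions are convex by Theorem \ref{t3}, and hence the convergence is locally uniform.

Finally, \eqref{edge} and \eqref{goal} give
\[
h_k^4(1)=\frac{V_k(h_k)}{k^2}\sim\frac{c_k}{\pi k^2}\binom{2k}k\sim\frac{\sqrt2}\pi\,\frac{4^k}{k^3}.\qedhere
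\]
\end{proof}

\end{document}
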